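# Sharp Bounds on the Number of Unmatched Patients in Kidney Exchange Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ding, Ge, He, and Ryan bound the expected number of highly sensitized patients left unmatched when transplant chains are allocated by random walks. We determine how small this number can be made in their model, assuming no reneging and no cap on chain length. Consider a pool of $n$ nodes, with at least one altruistic donor and $h$ highly sensitized patients, each compatible with a given donor with probability $p\le 1/2$. We give a polynomial-time procedure whose expected number of unmatched highly sensitized patients is within a factor $1+Ce^{-np/200}$ of that of the best allocation of chains, where $C$ is an absolute constant. To the same accuracy, both equal an explicit quantity between $h(1-p)^{n-1}$ and $3h(1-p)^{n-1}$. The result is uniform in the size and composition of the pool, but $C$ is large. For medium-sized pools we give explicit bounds, which locate the performance of random walks to within half an altruistic donor.

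**Keywords:** kidney exchange • random graph • long chains • Hamilton cycle • pure death process

## 1. Introduction

A kidney exchange brings together patients whose willing donors are incompatible with them. An altruistic, or nondirected, donor (NDD) can start a *chain*, in which the donor of each recipient gives to the next patient. Chains matter most to highly sensitized patients, who can accept few kidneys and therefore lie on few short cycles (Ashlagi et al. 2012).

Ding et al. (2018) quantify this benefit in finite pools. They grow chains by random walks among the highly sensitized patients and then match in cycles. Suppose there are $h$ such patients, $t$ NDDs, compatibility probability $p=1-q\le 0.1$, and no reneging. Their Theorem 3(c) states that the number $Y_{h,t}$ of these patients missed by the walks satisfies

$$
\mathbb E[Y_{h,t}]\le \frac1p\log\Big(1+\frac{1}{p\,(T^0(h)+t/4)}\Big),\qquad T^0(h)=\sum_{i>h}\frac{q^i}{1-q^i}. \tag{1}
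$$

Their guarantees for the full procedure (Theorems 4 and 5) are proportional to $\mathbb E[Y_{h,t}]$. For fixed $t$ and large $h$, the right side of (1) levels off at order $p^{-1}\log(1/p)$.

Other work shows that longer chains exist. Blum and Mansour (2020) use depth-first search to remove a similar logarithm from waiting times in a dynamic model. In the random digraph $D(n,c/n)$ with $c$ fixed, Krivelevich et al. (2013) show that with high probability some cycle misses at most $(2+\varepsilon_c)e^{-c}n$ vertices, where $\varepsilon_c\to0$ as $c\to\infty$. Anastos and Frieze (2020) find the scaling limit of the longest cycle for large fixed $c$. When $c-\log n\to\infty$, the algorithm of Frieze (1988) finds a Hamilton cycle with high probability. These limit theorems concern a single type of node. Their error terms, of size $o(n)$ or of probability $o(1)$, can be much larger than the expected loss once $c$ grows with $n$.

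Our main result, Theorem 1, has no such error terms. Let $n$ count all nodes, including NDDs and easily matched pairs, and let $\mu=hq^{n-1}$. For $p\le1/2$, with no reneging and no cap on chain length, a polynomial-time procedure leaves at most

$$
\Phi+Ce^{-np/200}\mu
$$

highly sensitized patients unmatched in expectation. Here $\Phi\in[\mu,3\mu]$ is given by (2) below. No allocation of chains leaves fewer than $\Phi-4q^{n-1}\mu$ in expectation. Thus the plateau in (1) is replaced by exponential decay, with the optimal exponent and leading constant, for every number of NDDs. The procedure routes chains through both types of patients, an extension that Ding et al. leave open. Theorem 2 also sharpens (1) for the walks themselves, replacing $t/4$ by $t-1/2$.

Two qualifications are needed. The constant $C$ is very large, so in pools of a few hundred pairs only the explicit bounds of Section 6 are numerically useful. Also, with one NDD, one type of patient, $np$ fixed, and $n\to\infty$, the leading term of the optimum already follows from Krivelevich et al. (2013), and Anastos and Frieze (2020) are more precise in that limit.

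Several ingredients are borrowed. We follow Anastos and Frieze (2020) in coloring arcs red and blue and contracting paths to reach a $k$-in, $k$-out digraph. Treating low-degree nodes first is in the spirit of Karp and Sipser (1981). Merging the cycles of a random permutation by rotations comes from Frieze (1988) and Cooper and Frieze (1994, 2000). The main new step is a switching argument (Lemma 2), which bounds the probability of losing a node at the exact scale $q^{n-1}$.

Section 2 describes the model and the procedure, and Sections 3 and 4 analyze its two phases. Section 5 proves the main theorem. Section 6 treats random walks, and Section 7 lists open questions.

## 2. Analytical Framework

### 2.1. Random Graph Model

We use the model of Ding et al. (2018). The directed graph $D$ has $h\ge1$ high-sensitization nodes ($H$-nodes), $\ell\ge0$ low-sensitization nodes ($L$-nodes), and $t\ge1$ NDDs. For $u\ne v$, the arc $(u,v)$ is present with probability $p$ if $v$ is an $H$-node and $p_L$ if $v$ is an $L$-node, independently of all other arcs. No arc enters an NDD. We assume $0<p\le1/2$ and $p\le p_L\le1$. Except in Remark 1, donors do not renege.

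A *chain* is a directed path that starts at an NDD. The *loss* of an allocation is the number of $H$-nodes it leaves unmatched. Let $U^*$ be the minimum loss over all collections of disjoint chains. Put

$$
n=h+\ell+t,\qquad c=np,\qquad q=1-p,\qquad \mu=hq^{n-1},\qquad \rho=\frac{1-p_L}{q}.
$$

We often use $e^{-2p}\le q\le e^{-p}$.

Let $Z\sim\mathrm{Bin}(h,q^{n-1})$. Given $Z$, let $\nu$ be the size of a maximum matching in a random bipartite graph with parts of sizes $Z$ and $\ell$ and edge probability $1-\rho$. Define $\sigma=(Z-t-\nu)^+$ and

$$
\Phi=\mu+\mathbb E[\sigma]+\mathbf 1\{t=1\}\rho^{\ell}\mu, \tag{2}
$$

with $\rho^0=1$. The first term counts patients with no compatible donor. The second counts pairs whose donor cannot continue a chain, beyond those that can be placed last. The third accounts for a lone NDD who is compatible with nobody. Since $\mathbb E[Z]=\mu$, we have $\mu\le\Phi\le3\mu$.

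### 2.2. Two-Phase Contraction Procedure

Let $p_0=1-\sqrt q\ge p/2$. For every ordered pair of nodes $(u,v)$, including $u=v$, take Bernoulli($p_0$) variables $R_{uv}$ and $B_{uv}$. An entry equal to one is called *red* in $R$ and *blue* in $B$. For each $L$-node $v$ and each $u\ne v$, take a Bernoulli($1-\rho$) variable $X_{uv}$. All these variables are independent.

A pair $(u,v)$ with $u\ne v$ is *colored* if $R_{uv}=1$ or $B_{uv}=1$. Let the arcs into $H$-nodes be the colored pairs. Let the arcs into $L$-nodes be the pairs that are colored or have $X_{uv}=1$. This gives the law of $D$. Given $D$, the procedure samples the *configuration* $\omega=(R,B,X)$ from its conditional law, one pair at a time.

A pair $(u,v)$ is *admissible* if it is an arc of $D$ or if $v$ is an NDD. In the second case, one chain will stop at $u$ and another will start at $v$. Every colored pair is admissible.

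A *sink* is an $H$-node $u$ with no colored pair $(u,v)$. An *exit* for a sink $u$ is any NDD, or any $L$-node $v$ with $X_{uv}=1$. From now on, $Z$ is the number of sinks and $\nu$ is the size of a maximum matching of sinks to exits that are $L$-nodes. These variables have the law specified in Section 2.1.

The procedure maintains disjoint *segments*, which are sequences of nodes whose consecutive pairs are admissible. Initially every node is a segment. The first node of a segment is its *head* and the last is its *tail*. These count as two different *ends*, even in a one-node segment.

Let $k=\lfloor c/12\rfloor$. A tail $u$ is *weak* if fewer than $k$ current heads $v$ have $R_{uv}=1$. A head $v$ is *weak* if fewer than $k$ current tails $u$ have $B_{uv}=1$. Fix an order on the nodes and an order on the $2n$ initial ends.

***Phase* 1.**

(a) Scan the sinks in order. *Rescue* a sink if it and the sinks already rescued can be given distinct exits. Then assign exits by a fixed rule that depends only on $X$ and the rescued set. Join each rescued sink to its exit, forming a two-node segment. Each join is one *step*, and the tail at the sink is the *selected* end of that step.

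(b) While some end is weak and fewer than $J=\lfloor n/2\rfloor$ steps have been made in total, make a further step by selecting the first weak end.

- If it is a tail $u$, join it to the first head $v$ of another segment such that $(u,v)$ is colored.
- If it is a head $v$, join to it the first tail $u$ of another segment such that $(u,v)$ is colored.
- If there is no such partner, delete the segment of the selected end.

Let $N$ be the total number of steps. Part (a) makes at most $\min\{h,\ell+t\}\le J$ steps, so $N\le J$.

***Phase* 2.** If $N<J$, use the algorithm of Lemma 4 to link all surviving segments into one cyclic sequence $\Gamma$ whose consecutive pairs are admissible. If $\Gamma$ contains an NDD, cut it just before each NDD to obtain chains. Otherwise $\Gamma$ is a cycle of $D$. In that case, take a shortest path from the set of NDDs to $\Gamma$ and continue through all of $\Gamma$.

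The procedure *fails*, and returns no chains, if $N=J$, if $\Gamma$ is not found, or if the required path does not exist. If it does not fail, it matches every $H$-node that was not deleted. Let $U$ be its loss.

We use three properties of Phase 1.

- **(P1)** Each step reduces the number of segments by one. It removes one tail and one head, one of which is the selected end, and it creates no new end.
- **(P2)** Removing unrescued nodes from the list of sinks does not change part (a).
- **(P3)** The number of rescued sinks is $\min\{Z,t+\nu\}=Z-\sigma$. This holds because the scan is the greedy algorithm in a transversal matroid.

## 3. Analysis of Phase 1

In this section and the next, $c$ exceeds a sufficiently large absolute constant $c_0$. Then $n\ge2c$ is also large. We write $\varepsilon=e^{-c/200}$ and $\beta=e^{-c/48}$, and constants in $O(\cdot)$ are absolute. For $s\ge n/3$ we have $sp_0\ge c/6\ge2k$, so the Chernoff bound gives

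$$
\Pr(\mathrm{Bin}(s,p_0)<k)\le\beta. \tag{3}
$$

We first show that Phase 1 is short.

**Lemma 1.** *We have $\mathbb E[q^{-N}]=1+O(\varepsilon)$ and $\Pr(N=J)\le e^{-3c}$.*

**Proof.** Suppose $N\ge j$, where $1\le j\le J$. The first $j$ steps remove a set $S^+$ of $j$ tails and a set $S^-$ of $j$ heads, and they select $j$ of these $2j$ ends. A selected tail has fewer than $k$ red entries in the columns outside $S^-$. This includes rescued sinks, whose only possible red entry is on the diagonal. A selected head has fewer than $k$ blue entries in the rows outside $S^+$.

For fixed $S^+$, $S^-$, and selected ends, these $j$ conditions are independent. By (3),

$$
\Pr(N\ge j)\le\binom nj^2\binom{2j}j\beta^j\le\Big(\frac{4e^2\beta n^2}{j^2}\Big)^j.
$$

Put $x=2e\beta^{1/4}$. For $j\ge xn$, the bound is at most $\beta^{j/2}$. Hence

$$
\mathbb E[q^{-N}]\le e^{2cx}+\sum_{j\ge1}(2\beta^{1/2})^j=1+O(ce^{-c/192})=1+O(\varepsilon).
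$$

For large $c$ we have $J\ge\max\{xn,288\}$, so $\Pr(N=J)\le\beta^{J/2}\le e^{-3c}$. □

The bound on $N$ is too crude to count deleted nodes. For that purpose we compare the actual run of Phase 1 with runs in which one end is ignored.

Call a segment *terminal* if it is deleted or if it survives to the end of the run. The terminal segments partition the nodes. The *$u$-run* is Phase 1 with two changes: $u$ is removed from the list of sinks, and the tail $u$ is never regarded as weak. Let $F$ be the set of heads of those surviving segments of the $u$-run that do not contain $u$. Let $E(u,w)$ be the event that

- in the $u$-run, the terminal segment containing $w$ has tail $u$, and
- no pair $(u,v)$ with $v\in F$ is colored.

Define $E'(v,w)$ symmetrically, using the run in which the head $v$ is never regarded as weak. Here $F$ is the set of tails of surviving segments that do not contain $v$. The event requires that the terminal segment of $w$ have head $v$ and that no pair $(u,v)$ with $u\in F$ be colored.

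**Lemma 2.** *For every node $w$, each of the sums $\sum_u\Pr(E(u,w))$ and $\sum_v\Pr(E'(v,w))$ is at most $(1+O(\varepsilon))q^{n-1}$.*

**Proof.** Fix $w$. For $\omega\in E(u,w)$, the entries $R_{uv}$ and $B_{uv}$ with $v\in F$ are all zero. Let $\mathcal S(u,\omega)$ be the set of configurations obtained by changing only these entries, in such a way that at least $k$ of them are red.

We claim that the actual run on any $\omega'\in\mathcal S(u,\omega)$ coincides with the $u$-run on $\omega$. In $\omega'$, the node $u$ is not a sink and the other sinks are unchanged, so part (a) agrees.

Suppose the runs agree up to some step of part (b). All nodes of $F$ are then heads, so the tail $u$ is not weak in $\omega'$. The changed entries have only two other effects. They may stop heads in $F$ from being weak, and they create colored pairs from $u$ to $F$. By (P1), the $u$-run never selects a head in $F$, and by definition it never selects the tail $u$. Therefore either both runs stop, or both select the same end and make the same join or deletion. This proves the claim.

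It follows that $\omega'$ determines $(u,\omega)$. Its actual run identifies $u$ as the tail of the terminal segment of $w$. The run then identifies $F$, and setting the relevant entries to zero recovers $\omega$. So the sets $\mathcal S(u,\omega)$ are pairwise disjoint, over all $u$ and all $\omega\in E(u,w)$.

For $\omega'\in\mathcal S(u,\omega)$ we have $|F|\ge n-1-N(\omega')\ge n/3$. The $2|F|$ zero entries contribute a factor $q^{|F|}$ to $\Pr(\omega)$. Thus (3) gives

$$
\Pr(\mathcal S(u,\omega))\ge(1-\beta)\,q^{-|F|}\Pr(\omega),
$$

and hence

$$
\Pr(\omega)\le\frac{q^{n-1}}{1-\beta}\sum_{\omega'\in\mathcal S(u,\omega)}q^{-N(\omega')}\Pr(\omega').
$$

Summing over the disjoint sets yields

$$
\sum_u\Pr(E(u,w))\le\frac{q^{n-1}}{1-\beta}\,\mathbb E[q^{-N}],
$$

and Lemma 1 gives the first bound.

For $E'(v,w)$, exchange rows with columns and red with blue. There is one additional effect: a sink in $F$ may cease to be a sink. Such a node survives as a tail, so it was not rescued, and by (P2) part (a) is unchanged. The rest of the proof is the same. □

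**Proposition 1.** (a) *Each node is deleted with probability at most $(2+O(\varepsilon))q^{n-1}$.*

(b) *The number $\Delta$ of deleted $H$-nodes satisfies $\mathbb E[\Delta]\le\mu+\mathbb E[\sigma]+O(\varepsilon\mu)$.*

**Proof.** Suppose $w$ is deleted at a step that selects the tail $u$. Then $u$ was not rescued, so by (P2) the $u$-run agrees with the actual run before that step. At that moment, $u$ has no colored pair to the head of another segment. This remains true for the rest of the $u$-run, because the set of such heads only shrinks. Hence $u$ remains the tail of the segment containing $w$, and $E(u,w)$ holds.

Likewise, $E'(v,w)$ holds if $w$ is deleted at a step that selects the head $v$. Lemma 2 now gives (a).

If $u$ is a rescued sink, then $E(u,u)$ also holds, since in the $u$-run nothing can be joined after $u$. These events are distinct from the events $E(u,w)$ found above, in which $u$ was not rescued. By (P3),

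$$
\Delta+Z-\sigma\le\sum_{H\text{-nodes }w}\ \sum_u\big(\mathbf 1_{E(u,w)}+\mathbf 1_{E'(u,w)}\big).
$$

The right side has expectation at most $(2+O(\varepsilon))\mu$, and $\mathbb E[Z]=\mu$. This gives (b). □

Like a random walk, Phase 1 leaves a residual graph with a simple law. Let $V^+$ and $V^-$ be the sets of surviving tails and heads, and call $V^+\times V^-$ the *block*.

**Lemma 3.** *On the event $N<J$, condition on $V^+$, $V^-$, $X$, the entries of $R$ and $B$ outside the block, and the row sums of $R$ and column sums of $B$ within the block. These sums are all at least $k$. The rows of $R$ and the columns of $B$ within the block are conditionally independent, and each is uniform subject to its sum.*

**Proof.** The sums are at least $k$ because the run stopped with no weak end. It suffices to show that every configuration with the same $X$, outside entries, and sums produces the same run. The conditioning event is then a product of constraints on separate rows of $R$ and columns of $B$.

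A node of $V^+$ has at least $k\ge2$ red entries in its row, so it is not a sink in any of these configurations. All other rows are fixed, so part (a) is the same.

In part (b), the current heads always include $V^-$ and the current tails always include $V^+$. Weakness therefore depends only on the sums and the outside entries. A selected end does not survive, so the row or column that determines its partner lies outside the block. Induction on the steps completes the proof. □

## 4. Analysis of Phase 2

Suppose $N<J$, and regard the $m=n-N>n/2$ surviving segments as vertices. By Lemma 3, each vertex has a uniformly random set of at least $k$ red out-neighbors and a uniformly random set of at least $k$ blue in-neighbors. These sets are independent, and loops are allowed.

Each set yields a list of $k$ independent uniform vertices, as follows. Order the set at random, draw $k$ auxiliary independent uniform vertices, and replace the $i$th distinct value drawn by the $i$th element of the set.

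We thus obtain the following random digraph $G_{m,k}$. Every vertex has an *out-list* and an *in-list*, each of length $k$, and all entries are independent and uniform. There is an arc $(u,v)$ if $v$ is on the out-list of $u$ or $u$ is on the in-list of $v$. A Hamilton cycle of $G_{m,k}$ gives the required sequence $\Gamma$.

Cooper and Frieze (1994, 2000) show that such digraphs are Hamiltonian with high probability. We need a polynomial-time algorithm with a very small failure probability. We use the following theorem of Walkup (1980). If every vertex of a bipartite graph with two parts of size $m$ independently chooses two distinct uniform neighbors in the other part, then the chosen edges contain a perfect matching with probability $1-o(1)$.

**Lemma 4.** *For every $K\ge1$ there are constants $k_0,m_0$ and a randomized polynomial-time algorithm that, for all $k\ge k_0$ and $m\ge m_0$, finds a Hamilton cycle of $G_{m,k}$ with probability at least $1-e^{-Kk}$.*

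**Proof.** Let $\alpha=e^{-10K}/2$, and fix an even integer $d$ such that

$$
\xi:=3(1-\alpha/7)^{d/2}\le\alpha/18.
$$

It suffices to achieve failure probability $(2\alpha)^d=e^{-10Kd}$ when $k=5d$. For larger $k$, splitting the lists gives $\lfloor k/(5d)\rfloor\ge k/(10d)$ independent repetitions. Below, $o(1)$ refers to $m\to\infty$ with $K$ fixed.

Divide each list into $d$ groups of four entries and a *reserve* of $d$ entries. We make $d$ attempts. The $i$th attempt uses the $i$th groups, and all attempts share the reserves.

Vertices will be *marked*, permanently. A reserve is read only at a marked vertex, and at most once. Unread reserves are therefore independent and uniform given the past. We check at the end that at most $m^{0.7}$ vertices are ever marked.

*Step 1: Closing a path.* Consider a path with at least $\alpha m$ vertices and marked endpoints. Suppose that the in-reserve of its first vertex and the out-reserve of its last vertex are unread. We find a cycle on the same vertex set with conditional probability at least $1-5\xi$.

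Split the path into two halves, each with at least $\alpha m/3$ vertices. Maintain a queue of paths that span the second half and start at its first vertex. Their last vertices will be distinct and marked, with unread out-reserves. Initially the queue holds the second half itself.

In one round, remove a path $(v_1,\dots,v_s)$ from the queue and make three searches.

- Search the out-reserve of $v_s$ for an entry $v_{i+1}$ with $1\le i<s/2$ and $v_i$ unmarked. Mark $v_i$.
- Search each half of the out-reserve of $v_i$, in turn, for an entry $v_{j+1}$ with $s/2\le j<s$ and $v_j$ unmarked. Mark each $v_j$ when it is found.

If all three searches succeed, add to the queue the two paths

$$
(v_1,\dots,v_i,\ v_{j+1},\dots,v_s,\ v_{i+1},\dots,v_j).
$$

Each search has at least $s/2-1-m^{0.7}\ge\alpha m/7$ acceptable values. So a round fails with conditional probability at most $\xi$.

Let $M=\lceil m^{0.6}\rceil$. Stop when the queue is empty, when it holds $M$ paths, or after $3M$ rounds. The queue length dominates a $\pm1$ random walk that starts at $1$ and steps down with probability $\xi\le1/4$. This walk ever hits zero with probability $\xi/(1-\xi)\le2\xi$. It is below $M$ after $3M$ steps with probability $o(1)$. We therefore obtain $M$ paths with probability at least $1-2\xi-o(1)$.

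Apply the mirror image of this construction to the first half, using in-reserves. With the same probability bound, it gives $M$ paths that span the first half, have distinct first vertices, and end at its last vertex.

Any of these paths can be followed by any of the $M$ paths on the second half. Read the out-reserves of the $M$ last vertices. Except with probability at most $(1-M/m)^M=o(1)$, one of them contains one of the $M$ first vertices, which closes a cycle. The total failure probability is at most $4\xi+o(1)\le5\xi$, and at most $18M$ new vertices are marked.

*Step 2: Starting an attempt.* Form a bipartite graph on two copies of the vertex set. Join each left vertex to the first two distinct entries of its current out-group. Join each right vertex to the first two distinct entries of its current in-group. With probability $1-o(1)$ all these entries exist and, by Walkup's theorem, there is a perfect matching.

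Relabel the right side uniformly at random, compute a perfect matching, and undo the relabeling. The law of the graph is invariant under relabeling. So, given success, the result is a uniform permutation $\pi$, independent of earlier attempts and of the reserves. Each pair $(v,\pi(v))$ is an arc of $G_{m,k}$.

Let $Q_0$ be the cycle of $\pi$ through a fixed vertex. On every other cycle $Q$, choose $\min\{|Q|,\lceil\log m\rceil\}$ arcs uniformly at random. Abandon the attempt in any of the following cases.

- $|Q_0|<\alpha m$. This has probability at most $\alpha$, since $|Q_0|$ is uniform on $\{1,\dots,m\}$.
- $\pi$ has more than $\log^2m$ cycles. This has probability $o(1)$, since the mean number of cycles is at most $1+\log m$.
- An endpoint of a chosen arc is already marked. By symmetry, a given vertex is such an endpoint with probability $O(m^{-1}\log^2m)$, so this also has probability $o(1)$.

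Otherwise, mark the endpoints of all chosen arcs.

*Step 3: Absorbing the cycles.* For each cycle $Q\ne Q_0$, try its chosen arcs $(b,a)$ one at a time. Search the out-reserve of $b$ for a vertex $y\in Q_0$ whose predecessor $y^-$ on $Q_0$ is unmarked. This search fails with probability at most $\xi$.

Mark $y^-$. Apply Step 1 to the path that runs from $a$ to $b$ along $Q$, and then from $y$ to $y^-$ along $Q_0$. If the path closes, replace $Q_0$ by the new cycle and move to the next $Q$. If the try fails, keep $Q_0$ and try the next arc.

The out-reserve of $b$ and the in-reserve of $a$ are unread when they are needed. Indeed, distinct arcs of $\pi$ have distinct origins and distinct destinations, and all other reserves are read at vertices that were unmarked when a search found them.

Each try thus fails with conditional probability at most $6\xi\le\alpha/3$. A uniform permutation has on average $1/s$ cycles of length $s$. So the probability that all tries fail for some cycle is at most

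$$
\sum_{s=1}^m\frac1s\Big(\frac\alpha3\Big)^{\min\{s,\lceil\log m\rceil\}}\le\frac\alpha2+o(1).
$$

For large $m$, an attempt therefore fails with probability at most $2\alpha$, whatever happened in earlier attempts. All $d$ attempts fail with probability at most $(2\alpha)^d$.

Finally, the number of marked vertices is at most $d\log^2m\,\lceil\log m\rceil(18M+3)\le m^{0.7}$, and all steps take polynomial time. □

It remains to connect the NDDs to $\Gamma$.

**Proposition 2.** *The procedure fails with probability at most $\big(\mathbf 1\{t=1\}\rho^\ell+O(\varepsilon)\big)q^{n-1}$.*

**Proof.** Apply Lemma 4 with $K=40$, so that $Kk\ge3c$ for large $c$. Together with Lemma 1, this shows that $\Gamma$ is found except with probability at most $2e^{-3c}\le2e^{-c}q^{n-1}$.

Let $W_0$ consist of the NDDs and the $L$-nodes $v$ with $X_{uv}=1$ for some NDD $u$. Let $W$ be the set of nodes reachable from $W_0$ along colored pairs. Every node of $W$ is reachable from an NDD in $D$. Since $\Gamma$ has more than $n/2$ nodes, any remaining failure forces $|W|<n/2$.

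The event $|W|=1$ means that $t=1$ and the NDD has no outgoing arc. Its probability is $\mathbf 1\{t=1\}\rho^\ell q^{n-1}$.

For $2\le s\le n/2$, condition on $X$ and put $j=s-|W_0|$, which we may assume is nonnegative. If $|W|=s$, each node of $W\setminus W_0$ receives a colored pair from $W$, and no colored pair leaves $W$. Hence

$$
\Pr(|W|=s\mid X)\le\binom nj(sp)^jq^{s(n-s)}\le(ec)^sq^{s(n-s)}.
$$

Now $s(n-s)=n-1+(s-1)(n-s-1)$ and $n-s-1\ge n/3$. The sum over $s$ is therefore at most

$$
q^{n-1}\sum_{s\ge2}(ec)^se^{-(s-1)c/3}=O(c^2e^{-c/3})\,q^{n-1}.\qquad\square
$$

## 5. Comparison with the Optimal Allocation

We now combine the two phases and prove a matching lower bound.

**Theorem 1.** *There is an absolute constant $C$ with the following property. Let $h,t\ge1$, $\ell\ge0$, $0<p\le1/2$, and $p\le p_L\le1$, with no reneging and no cap on chain length. The contraction procedure runs in polynomial time, and*

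$$
\Phi-4q^{n-1}\mu\ \le\ \mathbb E[U^*]\ \le\ \mathbb E[U]\ \le\ \Phi+Ce^{-c/200}\mu. \tag{4}
$$

*Moreover,*

$$
\mathbb E[U]\le(1+Ce^{-c/200})\,\mathbb E[U^*]. \tag{5}
$$

*If $t\ge2$, both statements remain true when $U^*$ is the minimum loss over allocations that may also use cycles of any length.*

**Proof.** We have $U\le\Delta+h\cdot\mathbf 1\{\text{the procedure fails}\}$. For $c>c_0$, the upper bound in (4) follows from Propositions 1(b) and 2. For $c\le c_0$, any output satisfies $U\le h\le e^{2c_0}\mu$, so it suffices to take $C$ large.

For the lower bound, let $A$ be the number of $H$-nodes with no incoming arc, and let $I$ be the number of those that are also sinks. Then $\mathbb E[A]=\mu$ and $\mathbb E[I]=q^{n-1}\mu$.

Consider any allocation of chains and cycles. A matched sink either ends a chain or donates to an $L$-node that is one of its exits. So at most $t+\nu$ sinks are matched, and at least $\sigma$ are unmatched. The $A$ nodes with no incoming arc are also unmatched. The loss is therefore at least $A+\sigma-I$. Taking expectations proves the lower bound for $t\ge2$, with or without cycles.

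For $t=1$, let $G$ be the event that the NDD has no outgoing arc, so that $\Pr(G)=\rho^\ell q^{n-1}$. On $G$ we have $U^*=h$. Also,

$$
\mathbb E[A+\sigma-I\mid G]\le\mathbb E[A+Z\mid G]=hq^{n-2}+\mu\le3\mu.
$$

It follows that

$$
\mathbb E[U^*]\ge\mathbb E[A+\sigma-I]+(h-3\mu)\Pr(G)\ge\Phi-4q^{n-1}\mu.
$$

Finally, $\mathbb E[U^*]\ge\mathbb E[A]=\mu$ and $q^{n-1}\le2e^{-c}$. So (4) implies (5), after increasing $C$. □

The formula for $\Phi$ simplifies in two cases of interest.

**Corollary 1.** (a) *If $\ell=0$ and $t=1$, then $\Phi=3\mu-1+(1-q^h)^h$.*

(b) *If $\ell\ge1$, then $\Phi\le(1+2\rho^{\ell/2}+2\mu/\ell)\mu$. In particular, under the assumptions of Theorem 1, if $\ell/n$ and $p_L-p$ are bounded away from zero and $c\to\infty$, then $\mathbb E[U]=(1+o(1))\mu$.*

**Proof.** Part (a) follows from $\mathbb E[(Z-1)^+]=\mu-1+\Pr(Z=0)$.

For (b), match the sinks greedily to exits that are $L$-nodes. Given that $u$ is a sink, Markov's inequality shows that there are more than $\ell/2$ other sinks with probability at most $2\mu/\ell$. Otherwise at least $\ell/2$ of the $L$-nodes are free at the turn of $u$, and $u$ finds no exit among them with probability at most $\rho^{\ell/2}$. Hence

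$$
\mathbb E[\sigma]\le\mathbb E[Z-\nu]\le(\rho^{\ell/2}+2\mu/\ell)\mu.
$$

Substitute this into (2). In the stated limit, $\rho^{\ell/2}\to0$ and $\mu/\ell\le(n/\ell)q^{n-1}\to0$. □

In the setting of (b), a single NDD suffices. To first order, the only highly sensitized patients left unmatched are those with no compatible donor in the pool.

**Remark 1.** When $\ell=0$ and $t=1$, the guarantee (5) survives reneging. Suppose each donation is refused with a fixed probability, independently of everything else, and let $S$ be the number of donations before the first refusal. Our chain loses $\max\{U,h-S\}$ patients. Any policy that uses one chain, even an adaptive policy, loses at least $\max\{U^*,h-S\}$. The difference is at most $U-U^*$.

The proof also gives a version of the theorem of Krivelevich et al. (2013) that is uniform in the density. Its second assertion is a directed counterpart of a theorem of Alon and Krivelevich (2020).

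**Corollary 2.** *For $p\le1/2$, a randomized polynomial-time algorithm returns a cycle of $D(n,p)$, possibly empty, that misses any given vertex with probability at most $(2+Ce^{-np/200})q^{n-1}$. If in addition $n\to\infty$ and $nq^{n-1}\to0$, then*

$$
\Pr(D(n,p)\text{ is not Hamiltonian})=(2+o(1))\,nq^{n-1}.
$$

**Proof.** Take $\ell=t=0$, so that Phase 1(a) does nothing. Lemmas 1–4 and Proposition 1(a) remain valid and give the first assertion for $c>c_0$. For $c\le c_0$ it is trivial once $C$ is large.

A union bound gives the upper estimate in the second assertion. For the lower estimate, consider the $2n$ events that a given vertex has in-degree zero or out-degree zero. Each has probability $q^{n-1}$, and any two have joint probability at most $q^{2n-3}$. Bonferroni's inequality completes the proof. □

## 6. Explicit Bounds for Random Walks

We return to the walks of Ding et al. (2018). Each chain moves to a random compatible unmatched $H$-node until there is none. When $x$ such nodes remain unmatched, the current chain stops with probability $q^x$, independently of the past. Let $\theta=-\log q$ and

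$$
\Psi(s)=-\frac1\theta\log\big(1-q^s(1-q^h)\big),\qquad [x]_j=\prod_{i=0}^{j-1}(1-q^{x-i}).
$$

Note that $[x]_0=1$, and that $[x]_j=0$ for integers $0\le x<j$. Processes with these transition probabilities are known as absorption processes, and moments of $[x]_j$ are a standard tool for them (Kemp 1998, Charalambides 2016). We use these moments to derive two-sided bounds.

**Theorem 2.** *For all $h,t\ge1$, with no reneging,*

$$
\Psi(t)\ \le\ \mathbb E[Y_{h,t}]=\sum_{j=1}^h\frac{q^{jt}[h]_j}{1-q^j}\ \le\ \Psi\big(t-\tfrac12\big)\ \le\ \frac1p\log\Big(1+\frac1{p\,(T^0(h)+t-\frac12)}\Big).
$$

**Proof.** Fix $j\ge1$ and let $g(x)=\mathbb E\big[[Y_{x,1}]_j\big]$. Then $g(0)=0$ and

$$
g(x)=q^x[x]_j+(1-q^x)\,g(x-1).
$$

Since $(1-q^x)[x-1]_j=(1-q^{x-j})[x]_j$, induction gives $g(x)=q^j[x]_j$. Running the $t$ chains in succession yields $\mathbb E\big[[Y_{h,t}]_j\big]=q^{jt}[h]_j$.

For $x\ge1$ we have

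$$
\frac{[x]_j-[x-1]_j}{1-q^j}=[x-1]_{j-1}-[x-1]_j,
$$

and the right side sums to $1$ over $j\ge1$. This proves the classical identity $x=\sum_{j\ge1}[x]_j/(1-q^j)$. Taking expectations gives the exact formula.

The case $j=1$ gives $\mathbb E[q^{Y_{h,t}}]=1-q^t(1-q^h)$, and Jensen's inequality gives the lower bound.

For the first upper bound, use $[h]_j\le(1-q^h)^j$ and

$$
1-q^j=2q^{j/2}\sinh(j\theta/2)\ge j\theta q^{j/2},
$$

and sum the logarithmic series.

For the last inequality, put $s=t-\frac12$, $z=q^s(1-q^h)$, and $y=q^h/(1-q^h)$. Summing a geometric series shows that $y\ge pT^0(h)$. Since $\theta\ge p$,

$$
1/z=e^{\theta s}(1+y)\ge1+p\,(s+T^0(h)).
$$

The claim follows from $\Psi(s)=\theta^{-1}\log\big(1+1/(z^{-1}-1)\big)$. □

Since $t-1/2>t/4$, this strictly improves (1) for all parameter values. The lower bound shows that the plateau in (1) is a property of the walks and cannot be removed by a better analysis.

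Theorem 2 also applies to a simple rule for mixed chains. In a *mixed walk*, a chain moves to a random compatible unmatched $H$-node if there is one. Otherwise it moves to a random compatible unmatched $L$-node, and it stops if there is none. Ashlagi et al. (2019) study a similar priority rule in a dynamic market.

**Corollary 3.** *With no reneging, for every integer $0\le j\le\ell$, the expected loss of $t$ successive mixed walks is at most*

$$
\Psi\big(t+\ell-j-\tfrac12\big)+\frac{h(1-p_L)^{j+1}}{p_L}.
$$

**Proof.** Each donor's arcs are inspected only once. So the attempts to reach an $H$-node and the attempts to reach an $L$-node can be generated by two independent death processes. Each failure in the first process triggers one attempt in the second, and the walks end at the $t$th failure in the second.

Let $Y'$ be the number of $L$-nodes left at that time. The first process then fails exactly $\tau=t+\ell-Y'$ times, and $\tau$ is independent of that process. Given $\tau$, the loss is distributed as $Y_{h,\tau}$.

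If $Y'>j$, the first failure of the second process occurred with more than $j$ nodes remaining. This has probability at most $\sum_{i>j}(1-p_L)^i=(1-p_L)^{j+1}/p_L$. On this event, bound the loss by $h$. On its complement, apply Theorem 2 and use that $\Psi$ is decreasing. □

For example, take $h=219$, $\ell=81$, $t=1$, $p=0.03$, and $p_L=0.45$. With $j=11$, Corollary 3 bounds the expected loss by $4.5$. For the same pool, Table 1 of Ding et al. (2018) reports a bound of $85.59$ and a simulated loss of $66.85$ for their walks followed by two-way cycles. Returning the better of the mixed walks and the contraction procedure achieves the bounds of Corollary 3 and Theorem 1 simultaneously.

## 7. Directions for Future Work

Theorem 1 identifies the optimal expected loss when $np$ is large, but its constants are far from practical. A version that is numerically useful when $np$ is between $3$ and $10$ would cover the medium-sized pools considered by Ding et al. (2018).

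Our chains are long and are planned in advance. Remark 1 handles reneging only for one NDD and no $L$-nodes. With several NDDs, the plan should be revised after each refusal, and we do not know the loss of the best adaptive policy. The effect of a cap on chain length is also left open.
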